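# Sparse Principal Component Analysis for High Dimensional Time Series: A Proof by Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the rate of Wang, Han and Liu for sparse principal component analysis (sparse PCA) of vector autoregressive (VAR) time series. We bound the error by one bilinear form and round its arguments to integer vectors, always in the direction that increases the form. No covering-number estimate, net approximation lemma, enumeration of supports or concentration theorem is needed. The published rate is not invariant under rescaling of the data, and it is false without some normalization. We prove its scale-invariant form, with explicit constants and no condition on the sample size. We also show that the rate as printed holds whenever the second eigenvalue of the covariance matrix is bounded, and can fail otherwise.

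## 1 Introduction

This paper revisits sparse PCA for observations $\boldsymbol X_1,\dots,\boldsymbol X_T\in\mathbb R^d$ of a stationary Gaussian process obeying

$$\boldsymbol X_{t+1}=\mathbf A\boldsymbol X_t+\boldsymbol Z_t,\qquad \|\mathbf A\|_2<1. \tag{1.1}$$

Write $\boldsymbol\Sigma$ for the covariance matrix of $\boldsymbol X_t$, and $\lambda_1>\lambda_2$ for its two largest eigenvalues. The target is the leading eigenvector $\boldsymbol u_1$. Ordinary PCA can be inconsistent when $d$ grows with $T$ (Johnstone and Lu, 2009), so $\boldsymbol u_1$ is assumed to have at most $s$ nonzero entries.

Theorem 4.1 of Wang, Han and Liu (2013a) asserts that the sparse PCA estimator $\widehat{\boldsymbol u}_1$, which ignores the dependence, satisfies

$$|\sin\angle(\boldsymbol u_1,\widehat{\boldsymbol u}_1)|=O_P(R),\qquad R:=\frac1{\lambda_1-\lambda_2}\sqrt{\frac{s\log d}{T}\cdot\frac{\|\boldsymbol\Sigma\|_2}{1-\|\mathbf A\|_2}}. \tag{1.2}$$

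This statement needs a normalization: multiplying the data by $c>0$ leaves the angle unchanged but divides $R$ by $c$. We prove

$$|\sin\angle(\boldsymbol u_1,\widehat{\boldsymbol u}_1)|=O_P\left(\frac{\lambda_1}{\lambda_1-\lambda_2}\sqrt{\frac{s\log d}{T(1-\|\mathbf A\|_2)}}\right), \tag{1.3}$$

where every parameter may vary with $T$. This is the scale-invariant statement that coincides with (1.2) at $\|\boldsymbol\Sigma\|_2=1$. It gives (1.2) itself whenever $\|\boldsymbol\Sigma\|_2=O(1)$.

The proofs in Wang et al. (2013a,b) combine the curvature inequality of Vu and Lei (2012), nuclear norm duality, a net on every support, and concentration for Lipschitz functions of a Gaussian vector. The shortest earlier route that we know starts from the textbook proof for independent data (Rigollet and Hütter, 2023). It then inserts Proposition 2.4 of Basu and Michailidis (2015), which rests on the Hanson–Wright inequality. Fujimori et al. (2021) use that inequality in a similar way for penalized estimators.

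We keep the usual outline, which ends in a union bound, and make each of its steps elementary.

| Step | Earlier proofs | This proof |
|---|---|---|
| From the angle to a deviation | Nuclear norm duality and the singular values of a difference of projectors | A difference of two squares |
| Passing to a finite set | A net, with an approximation error to absorb | Rounding that can only increase the form |
| Size of that set | A volume argument, then a union over supports | One count of integer vectors |
| Tail at a fixed point | Gaussian concentration or Hanson–Wright | The moment generating function of $\chi_1^2$ |

The main saving comes from working with integers. An integer vector of squared length at most $m$ is a sum of at most $m$ signed coordinate vectors. One count therefore covers both the support of a vector and the values of its entries.

The ingredients have precedents. Bounding a bilinear form on a grid goes back to Friedman, Kahn and Szemerédi (1989) and to the convexity argument of Feige and Ofek (2005). Livshyts (2018) uses a randomized rounding, and our count is the one in Maurey's empirical method (Pisier, 1981). The moment generating function calculation is classical (Laurent and Massart, 2000). We control the dependence by row sums, as Wang et al. (2013a) do. Our contribution is to combine these ideas into a short proof, and none of these works is used as a black box.

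Section 2 fixes the notation and the model, and Section 3 defines the estimator. Section 4 contains the complete proof of (1.3). Section 5, which that proof does not need, examines (1.2) when $\|\boldsymbol\Sigma\|_2$ is unbounded.

## 2 Background

For a vector $\boldsymbol v$, let $\|\boldsymbol v\|_0$ be the number of its nonzero entries and $\|\boldsymbol v\|_q$ its $\ell_q$ norm. For a matrix, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The coordinate vectors are $\boldsymbol e_1,\dots,\boldsymbol e_d$, where $d\ge2$. We put

$$\mathbb K(m):=\{\boldsymbol v\in\mathbb R^d:\ \|\boldsymbol v\|_2=1,\ \|\boldsymbol v\|_0\le m\}.$$

### 2.1 Vector Autoregressive Time Series

In (1.1), the $\boldsymbol Z_t$ are i.i.d. $N_d(\mathbf 0,\boldsymbol\Psi)$ and independent of the Gaussian vector $\boldsymbol X_1$. The observations are thus jointly Gaussian. Their common mean solves $\boldsymbol\mu=\mathbf A\boldsymbol\mu$, so it is zero.

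Iterating (1.1) gives $\operatorname{Cov}(\boldsymbol X_j,\boldsymbol X_k)=\mathbf A^{j-k}\boldsymbol\Sigma$ for $j\ge k$. Hence, for every $\boldsymbol v\in\mathbb R^d$,

$$\big|\operatorname{Cov}(\boldsymbol v^\top\boldsymbol X_j,\boldsymbol v^\top\boldsymbol X_k)\big|\le\|\mathbf A\|_2^{|j-k|}\,\tau(\boldsymbol v)^2,\qquad \tau(\boldsymbol v):=\sqrt{\|\boldsymbol v\|_2\|\boldsymbol\Sigma\boldsymbol v\|_2}. \tag{2.1}$$

Note that $\tau(\boldsymbol v)^2\le\lambda_1\|\boldsymbol v\|_2^2$. The role of the sample size will be played by

$$n:=T(1-\|\mathbf A\|_2)/2.$$

## 3 Sparse PCA for VAR Time Series

Assume that $\boldsymbol u_1\in\mathbb K(s)$. As in Wang et al. (2013a), the estimator is any

$$\widehat{\boldsymbol u}_1\in\mathop{\arg\max}_{\boldsymbol v\in\mathbb K(s)}\boldsymbol v^\top\mathbf S\boldsymbol v,\qquad \mathbf S:=\frac1T\sum_{t=1}^T\boldsymbol X_t\boldsymbol X_t^\top. \tag{3.1}$$

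Since $\boldsymbol u_1$ is feasible,

$$\widehat{\boldsymbol u}_1^\top\mathbf S\widehat{\boldsymbol u}_1\ge\boldsymbol u_1^\top\mathbf S\boldsymbol u_1. \tag{3.2}$$

We write $\theta:=\angle(\boldsymbol u_1,\widehat{\boldsymbol u}_1)\in[0,\pi]$ and $\mathbf W:=\mathbf S-\boldsymbol\Sigma$.

## 4 Theoretical Properties

We first state a finite sample form of (1.3) and then prove it.

### 4.1 Main Result

**Theorem 4.1.** *In the setting of Sections 2 and 3, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sin\theta\le\frac{32\lambda_1}{\lambda_1-\lambda_2}\sqrt{\frac{16s\log(2d+1)+\log(1/\delta)}{T(1-\|\mathbf A\|_2)}}. \tag{4.1}$$

*In particular, (1.3) holds.*

**Remark 4.2.** The rate in (1.3) equals $\sqrt{\|\boldsymbol\Sigma\|_2}\,R$. The last step of the proof in Wang et al. (2013a) treats a factor of order $1+\sqrt{\|\boldsymbol\Sigma\|_2/(1-\|\mathbf A\|_2)}$ as a constant. That argument therefore yields $R$ times this factor, which is never smaller than our rate. For $\|\boldsymbol\Sigma\|_2=1$ and $\|\mathbf A\|_2\to1$, it gives the dependence $(1-\|\mathbf A\|_2)^{-1}$. Theorem 4.1 gives the dependence $(1-\|\mathbf A\|_2)^{-1/2}$ claimed in (1.2).

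### 4.2 Technical Proofs

There are three lemmas. The first bounds the angle by a bilinear form.

**Lemma 4.3.** *We have*

$$(\lambda_1-\lambda_2)\sin\theta\le2\max_{\boldsymbol x,\boldsymbol y\in\mathbb K(2s)}\boldsymbol x^\top\mathbf W\boldsymbol y.$$

*Proof.* The maximum is nonnegative, so assume $\sin\theta>0$. Expanding in the eigenvectors of $\boldsymbol\Sigma$ gives $\widehat{\boldsymbol u}_1^\top\boldsymbol\Sigma\widehat{\boldsymbol u}_1\le\lambda_1\cos^2\theta+\lambda_2\sin^2\theta$. Together with (3.2), this yields

$$(\lambda_1-\lambda_2)\sin^2\theta\le\widehat{\boldsymbol u}_1^\top\mathbf W\widehat{\boldsymbol u}_1-\boldsymbol u_1^\top\mathbf W\boldsymbol u_1=(\widehat{\boldsymbol u}_1-\boldsymbol u_1)^\top\mathbf W(\widehat{\boldsymbol u}_1+\boldsymbol u_1).$$

Each of $\widehat{\boldsymbol u}_1\pm\boldsymbol u_1$ has at most $2s$ nonzero entries. The product of their lengths is $\sqrt{(2-2\cos\theta)(2+2\cos\theta)}=2\sin\theta$. Normalize both vectors and divide by $\sin\theta$. □

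The second lemma is the rounding step.

**Lemma 4.4.** *The set $\mathbb L:=\{\boldsymbol z\in\mathbb Z^d:\|\boldsymbol z\|_2^2\le8s\}$ has at most $(2d+1)^{8s}$ elements, and every $\mathbf M\in\mathbb R^{d\times d}$ satisfies*

$$\max_{\boldsymbol x,\boldsymbol y\in\mathbb K(2s)}\boldsymbol x^\top\mathbf M\boldsymbol y\le\frac1{2s}\max_{\boldsymbol z,\boldsymbol w\in\mathbb L}\boldsymbol z^\top\mathbf M\boldsymbol w.$$

*Proof.* An integer vector has $\|\boldsymbol z\|_1\le\|\boldsymbol z\|_2^2$. So each $\boldsymbol z\in\mathbb L$ is a sum of $8s$ terms from $\{\mathbf 0,\pm\boldsymbol e_1,\dots,\pm\boldsymbol e_d\}$, which gives the count.

Now take the non-integer entries of $\sqrt{2s}\,\boldsymbol x$ and $\sqrt{2s}\,\boldsymbol y$ one at a time. The form is affine in each entry, so we can round that entry either up or down without decreasing the form. We end with integer vectors satisfying $\boldsymbol z^\top\mathbf M\boldsymbol w\ge2s\,\boldsymbol x^\top\mathbf M\boldsymbol y$. In each vector at most $2s$ entries have moved, each by less than $1$. Both lengths are therefore at most $2\sqrt{2s}$, so $\boldsymbol z,\boldsymbol w\in\mathbb L$. □

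The third lemma treats one fixed pair of vectors.

**Lemma 4.5.** *For all $\boldsymbol z,\boldsymbol w\in\mathbb R^d$ and $\epsilon>0$,*

$$\mathbb P\big(\boldsymbol z^\top\mathbf W\boldsymbol w>\epsilon\,\tau(\boldsymbol z)\tau(\boldsymbol w)\big)\le\exp\big(-n\min(\epsilon,\epsilon^2)/8\big).$$

*Proof.* If $\tau(\boldsymbol z)\tau(\boldsymbol w)=0$, the form vanishes almost surely. Otherwise rescale so that $\tau(\boldsymbol z)=\tau(\boldsymbol w)=1$.

Represent $(\boldsymbol z^\top\boldsymbol X_t)_{t\le T}=\mathbf B\boldsymbol g$ and $(\boldsymbol w^\top\boldsymbol X_t)_{t\le T}=\mathbf C\boldsymbol g$ using one standard Gaussian vector $\boldsymbol g$. By (2.1), the covariance matrices $\mathbf B\mathbf B^\top$ and $\mathbf C\mathbf C^\top$ have traces at most $T$. Their absolute row sums, and hence their eigenvalues, are at most $2/(1-\|\mathbf A\|_2)=T/n$. So the symmetric part $\mathbf H$ of $\mathbf B^\top\mathbf C/T$ has eigenvalues $h_i$ with

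$$\max_i|h_i|\le\frac{\|\mathbf B\|_2\|\mathbf C\|_2}T\le\frac1n,\qquad \sum_ih_i^2\le\frac{\|\mathbf B\|_2^2\|\mathbf C\|_F^2}{T^2}\le\frac1n.$$

The variable $\boldsymbol z^\top\mathbf W\boldsymbol w=\boldsymbol g^\top\mathbf H\boldsymbol g-\operatorname{tr}\mathbf H$ has the law of $\sum_ih_i(g_i^2-1)$. For $|x|\le1/4$,

$$\log\mathbb Ee^{x(g_i^2-1)}=-x-\tfrac12\log(1-2x)=\sum_{k\ge2}\frac{(2x)^k}{2k}\le\frac{x^2}{1-2|x|}\le2x^2.$$

For $0<\eta\le n/4$, Markov's inequality applied to $\exp(\eta\,\boldsymbol z^\top\mathbf W\boldsymbol w)$ therefore bounds the probability by $\exp(2\eta^2/n-\eta\epsilon)$. Take $\eta=n\min(\epsilon,1)/4$. □

A single union bound now gives the theorem.

*Proof of Theorem 4.1.* Define $\epsilon>0$ by

$$n\epsilon^2/8=16s\log(2d+1)+\log(1/\delta). \tag{4.2}$$

Then (4.1) reads $(\lambda_1-\lambda_2)\sin\theta\le8\lambda_1\epsilon$. This is trivial if $\epsilon>1$, so let $\epsilon\le1$.

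Every $\boldsymbol z\in\mathbb L$ has $\tau(\boldsymbol z)^2\le8s\lambda_1$. By the three lemmas, outside an event of probability at most $|\mathbb L|^2e^{-n\epsilon^2/8}\le\delta$,

$$(\lambda_1-\lambda_2)\sin\theta\le\frac1s\max_{\boldsymbol z,\boldsymbol w\in\mathbb L}\boldsymbol z^\top\mathbf W\boldsymbol w\le8\lambda_1\epsilon.\qquad\square$$

## 5 Unbounded Spectra

This section shows that, when the scale of $\boldsymbol\Sigma$ is unrestricted, the factor missing from (1.2) is $\sqrt{\lambda_2}$.

### 5.1 A Counterexample

Let $\mathbf A=\mathbf 0$ and $d=s=2$. Let $\boldsymbol\Sigma$ have eigenvectors $\boldsymbol u_1=(1,1)^\top/\sqrt2$ and $\boldsymbol u_2=(1,-1)^\top/\sqrt2$, with eigenvalues $\lambda_1\ge2\lambda_2>0$ that may depend on $T$. Then $R\le\frac52(\lambda_1T)^{-1/2}$.

Here $\widehat{\boldsymbol u}_1$ is a leading eigenvector of $\mathbf S$. In terms of the eigenvalues of $\mathbf S$, we have $\mathbf S=\widehat\lambda_2\mathbf I+(\widehat\lambda_1-\widehat\lambda_2)\widehat{\boldsymbol u}_1\widehat{\boldsymbol u}_1^\top$. Hence

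$$|\boldsymbol u_1^\top\mathbf S\boldsymbol u_2|\le\operatorname{tr}(\mathbf S)\sin\theta.$$

The variable $\sqrt{T/(\lambda_1\lambda_2)}\,\boldsymbol u_1^\top\mathbf S\boldsymbol u_2$ is a normalized sum of $T$ i.i.d. products of two independent standard normals. It therefore converges in law to $N(0,1)$. By the law of large numbers, $\mathbb P(\operatorname{tr}\mathbf S\le2\lambda_1)\to1$. So for all large $T$, with probability at least $1/4$,

$$\sin\theta\ge\frac12\sqrt{\frac{\lambda_2}{\lambda_1T}}\ge\frac{\sqrt{\lambda_2}}5\,R.$$

Thus (1.2) fails in this example whenever $\lambda_2\to\infty$. Appending zero coordinates does not change $\theta$, so the failure persists for $d\gg T$ if $\lambda_2/\log d\to\infty$.

### 5.2 The Matching Upper Bound

For independent data, the eigenvalue factor $\sqrt{\lambda_1\lambda_2}/(\lambda_1-\lambda_2)$ appears in Vu and Lei (2012, 2013). As in their 2013 paper, we split $\mathbf W$ along $\boldsymbol u_1$ and its orthogonal complement. Lemmas 4.4 and 4.5 then apply unchanged.

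**Proposition 5.1.** *In the setting of Sections 2 and 3, $\sin\theta=O_P(\sqrt{\lambda_2}\,R)$. In particular, (1.2) holds as printed whenever $\lambda_2=O(1)$, however the other parameters vary.*

*Proof.* Fix $\delta$, take $\epsilon$ from (4.2), and put $\Delta:=4\max(\epsilon,\epsilon^2)$. Let $\mathbf P_1:=\boldsymbol u_1\boldsymbol u_1^\top$ and $\mathbf P_2:=\mathbf I-\mathbf P_1$, so that $\tau(\mathbf P_i\boldsymbol z)^2\le8s\lambda_i$ for $\boldsymbol z\in\mathbb L$.

Apply Lemma 4.4 to $\mathbf P_i\mathbf W\mathbf P_j$, and Lemma 4.5 at level $\Delta/4$ to the pairs $(\mathbf P_i\boldsymbol z,\mathbf P_j\boldsymbol w)$. With probability at least $1-3\delta$,

$$|\boldsymbol x^\top\mathbf P_i\mathbf W\mathbf P_j\boldsymbol y|\le\Delta\sqrt{\lambda_i\lambda_j}\quad\text{for all }\boldsymbol x,\boldsymbol y\in\mathbb K(2s),\ 1\le i\le j\le2. \tag{5.1}$$

Work on this event and assume $\sin\theta>0$. Write $\widehat{\boldsymbol u}_1=\boldsymbol u_1\cos\theta+\boldsymbol v\sin\theta$, where $\boldsymbol v\in\mathbb K(2s)$ is orthogonal to $\boldsymbol u_1$. By (5.1),

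$$\alpha:=\boldsymbol u_1^\top\mathbf S\boldsymbol u_1\ge(1-\Delta)\lambda_1,\qquad\beta:=\boldsymbol v^\top\mathbf S\boldsymbol v\le(1+\Delta)\lambda_2,\qquad\gamma:=|\boldsymbol u_1^\top\mathbf S\boldsymbol v|\le\Delta\sqrt{\lambda_1\lambda_2}.$$

Expanding (3.2) gives

$$(\alpha-\beta)\sin\theta\le2\gamma. \tag{5.2}$$

Suppose first that $\epsilon\le1/8$. Then $\Delta=4\epsilon\le1/2$ and $\alpha-\beta\ge(\lambda_1-\lambda_2)/2-2\Delta\lambda_2$. So (5.2) gives

$$(\lambda_1-\lambda_2)\sin\theta\le4\gamma+4\Delta\lambda_2\le32\epsilon\sqrt{\lambda_1\lambda_2}.$$

Suppose next that $\epsilon>1/8$. Then $\beta\le100\epsilon^2\lambda_2$. Since $\alpha>0$ almost surely, we may put $r:=\sqrt{\beta/\alpha}$. The Cauchy–Schwarz inequality gives $\gamma\le\sqrt{\alpha\beta}$, so (5.2) yields

$$\sin\theta\le\min(1,2r+r^2)\le3r\le30\epsilon\sqrt{\lambda_2/\alpha}.$$

In both cases, with $q:=\alpha/\lambda_1$,

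$$\sin\theta\le32\max(1,q^{-1/2})\,\frac{\sqrt{\lambda_1\lambda_2}}{\lambda_1-\lambda_2}\,\epsilon.$$

Finally, $q$ is an average of $T$ possibly dependent squared standard normals. Convexity of $x\mapsto x^{-1/4}$ gives $\mathbb Eq^{-1/4}\le\mathbb E|g|^{-1/2}<\infty$, where $g\sim N(0,1)$. Hence $q^{-1/2}=O_P(1)$ uniformly in all parameters. Since $\delta$ was arbitrary, the claim follows. □
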